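# Optimal Sample Design in High Dimensions: Blue Noise at the Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much the design of a training sample can reduce generalization error when the sample size $N$ is polynomial in the dimension $d$. For Gaussian or spherical inputs, we construct a sampler with $O(d^k)$ points whose power spectrum is uniformly close to an ideal step, equal to zero through degree $2k+1$ and one afterwards. This order of $N$ is optimal, and it is below the square root of the number of suppressed modes. For $d^k\ll N\ll d^{k+1}$ we then find the smallest error of any isotropic sampler, including its leading constant. We also show that $O(d^{k+\lfloor k/2\rfloor})$ equally weighted points integrate every polynomial of degree $2k+1$ exactly against the Gaussian measure. This lowers the size of positive cubature formulas of degree $t$ on the sphere from $d^{\,t-O(1)}$ to $O(d^{3t/4})$, with the same gain for isometric embeddings of $\ell_2^d$ into $\ell_t^N$ when $t$ is even.

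## 1 Introduction

When training data come from a simulation or an experiment, the learner can choose the inputs. Kailkhura, Thiagarajan, Li and Bremer [1] asked how this choice affects generalization as sample size and dimension grow. Building on the variance analysis of Monte Carlo integration [2], they expressed the mean squared gap between empirical and population risk through the power spectra of the sampler and the loss. Their formula favors *step blue noise* [3], whose spectrum vanishes at low frequencies and is flat elsewhere. The sample budgets in [1] come from necessary conditions for realizability. They do not show that such a sampler exists, or that no other sampler does better. We settle both questions asymptotically in high dimensions. We work on the sphere and in Gaussian space rather than on the torus, so that isotropy is an exact symmetry.

A point set whose spectrum vanishes through degree $t$ is a spherical $t$-design. For fixed $d$, the optimal order of its size is known [4]. For fixed $t=2k+1$ and growing $d$, at least $cd^k$ points are needed [5]. Kuperberg [6] attained this order on the cube using BCH codes. For the sphere and the Gaussian measure, his general construction needs $O(d^{2k-1})$ positively weighted points. Special constructions give $O(d^2)$ in degree five [6, 7] and $O(d^4)$ in degree seven [8]. Dillon [9] recently gave further constructions of size $O(d^{t-1})$, and attained the order $d^k$ when negative weights are allowed. The problem with positive weights is equivalent to embedding $\ell_2^d$ isometrically in $\ell_{2k}^N$ [10].

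Randomized orthogonal arrays [11] suppress low degrees approximately. However, they need a large alphabet to resolve each coordinate, and the best general codes over large alphabets [12] again lead to $d^{\,t-O(1)}$ points. To our knowledge, all earlier general constructions for these measures with positive weights have this size, which is also what a count of parameters predicts.

**Contributions and Findings**: First, step blue noise through degree $2k+1$ can be realized to any fixed accuracy with $O(d^k)$ points, which is optimal (Theorem 1). Such a sample has $O(d^{k+1})$ coordinates, yet it suppresses on the order of $d^{2k+1}$ modes. Second, exact suppression is possible with $O(d^{k+\lfloor k/2\rfloor})$ points (Theorem 2), which improves the bounds above for every $k\ge4$. Third, we compute the optimal generalization error over all isotropic samplers (Theorem 3). It follows a staircase, in which each additional factor of $d$ in the budget removes two more degrees from the loss. As an application, we obtain the sharp asymptotics of the minimal $L^2$ spherical cap discrepancy in this regime. The dependence of that quantity on dimension was recently studied in [13].

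## 2 Preliminaries - Power Spectra in High Dimensions

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$, with $d\ge3$, and let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. A *sampler* is a random tuple $S=(x_1,\dots,x_N)$. It is *isotropic* if its law is invariant under the orthogonal group. Throughout, $k\ge1$ is a fixed integer and
$$t=2k+1 .$$
Constants denoted by $C$ never depend on $d$ or $N$.

**Spectrum of a Sampler**: Let $G_j$ be the Gegenbauer polynomial of degree $j$ for $\mathbb S^{d-1}$, normalized by $G_j(1)=1$. The power spectrum of a sampler on the sphere is
$$P_S(j)=\frac1N\,\mathbb E\sum_{a,b=1}^N G_j(\langle x_a,x_b\rangle),\qquad j\ge1 .$$
It is nonnegative by the addition theorem for spherical harmonics.

**Spectrum of a Loss**: For $l\in L^2(\sigma)$, let $P_l(j)$ be the squared norm of its projection onto the spherical harmonics of degree $j$. For $l\in L^2(\gamma_d)$, let $l^{>t}$ be its component orthogonal to all polynomials of degree at most $t$.

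## 3 Generalization Error as a Spectral Sum

Suppose that labels are given by a function $y(x)$. A hypothesis $h$ then has a loss $l(x)=\operatorname{loss}(h(x),y(x))$. Its population risk $R(l)$ is the integral of $l$, and its empirical risk is $R_S(l)=N^{-1}\sum_a l(x_a)$. As in [1], define
$$\operatorname{gen}_S(l)=\mathbb E\,\big(R_S(l)-R(l)\big)^2 .$$
This definition concerns a fixed hypothesis. Section 5.2 treats hypotheses learned from the sample.

For an isotropic sampler on the sphere, the addition theorem gives the identity [2]
$$N\operatorname{gen}_S(l)=\sum_{j\ge1}P_S(j)P_l(j). \tag{1}$$
A uniformly random orthogonal transformation makes any sampler isotropic without changing its spectrum. Hence lower bounds for isotropic samplers apply to all samplers, on average over the orientation of the loss.

## 4 Generalization Error of Specific Samplers

**Random Sampler**: Independent points have $P_S(j)=1$ for every $j$, so $N\operatorname{gen}_S(l)=\operatorname{Var}(l)$.

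**Blue Noise Sampler**: Our first construction removes the low-degree part of this variance for all losses at once.

**Theorem 1.** *For every $\varepsilon>0$ there is $C=C(k,\varepsilon)$ such that (a) and (b) hold whenever $N\ge Cd^k$.*

*(a) There is an $N$-point sampler on $\mathbb R^d$, each of whose points has law $\gamma_d$, such that*
$$\Big|N\operatorname{gen}_S(l)-\|l^{>2k+1}\|^2\Big|\le\varepsilon\operatorname{Var}(l)\qquad\text{for all }l\in L^2(\gamma_d).$$

*(b) If $d\ge d_0(k,\varepsilon)$, there is an isotropic $N$-point sampler on $\mathbb S^{d-1}$ with*
$$P_S(j)\le\varepsilon\quad(1\le j\le 2k+1),\qquad |P_S(j)-1|\le\varepsilon\quad(j\ge2k+2).$$

*(c) Conversely, for every $N$, every $N$-point sampler on $\mathbb S^{d-1}$ satisfies $P_S(2k)\ge1-C_kN/d^k$.*

*Proof.* See Appendices B and C. ∎

Part (c) is a standard linear programming bound in the style of [5]. The new content is that it can be matched. The construction encodes each Gaussian coordinate by a *sum* of bits. A polynomial of degree $t$ in the coordinates is then close to a polynomial of the same degree in the bits, so binary codes suffice.

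**Exact Sampler**: A sum of independent signs has negative fourth cumulant, so it cannot match Gaussian moments exactly. We correct this by letting a second family of bits choose the coefficients of the sum. After the signs are averaged out, a moment of degree $2k+1$ involves only $k$ of these new bits at a time. The second family can therefore come from a much smaller code.

**Theorem 2.** *For every $d$ there are $N\le C_k\,d^{\,k+\lfloor k/2\rfloor}$ points $x_1,\dots,x_N\in\mathbb R^d$, with repetitions allowed, such that*
$$\frac1N\sum_{a=1}^N p(x_a)=\int p\,d\gamma_d\qquad\text{for every polynomial $p$ of degree at most }2k+1 .$$
*Consequently, $\mathbb S^{d-1}$ has a cubature formula of degree $2k+1$ with positive weights and at most $2N$ nodes, and $\ell_2^d$ embeds isometrically in $\ell_{2k}^N$.*

*Proof.* See Appendix D. ∎

## 5 Convergence Analysis of the Optimal Error

### 5.1 Analysis with Sample Size and Dimension

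For a function $f$ on $[-1,1]$, define
$$e(f)=\inf_{n\ge1}\ \inf_{u_1,\dots,u_n\in\mathbb S^{n-1}}\ \frac1n\sum_{a,b=1}^n f(\langle u_a,u_b\rangle).$$
This number involves neither $N$ nor $d$. If $f\ge0$, then $e(f)=f(1)$: the diagonal terms give the lower bound, and $n=1$ attains it.

**Theorem 3.** *Let $d\to\infty$ with $N/d^k\to\infty$ and $N/d^{k+1}\to0$. Let $l_d\in L^2(\sigma)$ be losses whose spectra $(P_{l_d}(j))_{j\ge1}$ converge in $\ell^1$ to $(b_j)_{j\ge1}$, with $b_{2k+2}>0$. Put $f(s)=\sum_{j\ge2k+2}b_js^j$. Then*
$$N\inf_S\operatorname{gen}_S(l_d)\longrightarrow e(f),$$
*where the infimum is over all isotropic $N$-point samplers. If $f\ge0$ on $[-1,1]$, in particular if $(b_j)$ is nonincreasing, the limit equals*
$$\sum_{j\ge2k+2}b_j ,$$
*and the samplers of Theorem 1(b), with $\varepsilon\to0$ slowly, attain it.*

*Proof.* See Appendix E. ∎

For an explicit example, consider linear threshold functions. The squared $L^2$ cap discrepancy of a configuration $X$ is
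$$D(X)^2=\int_{-1}^1\!\int_{\mathbb S^{d-1}}\big(R_X(l_{w,h})-R(l_{w,h})\big)^2\,d\sigma(w)\,dh,\qquad l_{w,h}(x)=\mathbf 1\{\langle w,x\rangle\ge h\}.$$
Let $I_d=\iint|x-y|\,d\sigma(x)\,d\sigma(y)$.

**Corollary 1.** *Let $\theta_k=\binom{4k+2}{2k+1}4^{-(2k+1)}$. For $N$ and $d$ as in Theorem 3,*
$$\frac{\min_XD(X)^2}{\mathbb E\,D(X_{\rm iid})^2}\longrightarrow\theta_k,\qquad \max_X\sum_{a,b}|x_a-x_b|=I_dN^2-\big(\sqrt2\,\theta_k+o(1)\big)N .$$

*Proof.* See Appendix F. ∎

Thus the best design reduces the mean squared error for caps by the factor $5/16$ when $d\ll N\ll d^2$, and by $63/256$ when $d^2\ll N\ll d^3$.

### 5.2 Guidelines for Learning from a Designed Sample

Theorem 3 shows that the spectral tail of the loss decides whether design is worthwhile. For a nonincreasing limiting spectrum with infinite support, a polynomial budget gains only a constant factor over independent sampling. That factor is large when the spectrum decays quickly.

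Both constructions also give guarantees for learned hypotheses. Suppose that the target and the hypotheses are polynomials of degree at most $k$, and that the loss is the squared error. On the points of Theorem 2, empirical and population risk agree for every hypothesis, and hence for the output of every training algorithm.

Now let $\mathcal H$ be any finite class with losses $l_h\in L^2(\gamma_d)$, and put
$$v=\max_{h\in\mathcal H}\big(\|l_h^{>t}\|^2+\varepsilon\operatorname{Var}(l_h)\big),\qquad B=\lceil8\log(|\mathcal H|/\delta)\rceil .$$
Draw $B$ independent copies of the sampler in Theorem 1(a), each with $N/B\ge Cd^k$ points. Select the hypothesis whose median empirical risk over the copies is smallest. By Chebyshev's inequality, one copy misestimates a given risk by more than $2\sqrt{vB/N}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}$. The selected hypothesis therefore has excess risk at most $4\sqrt{vB/N}$ with probability at least $1-\delta$. This is the usual median-of-means bound, with the variance replaced by $v$.

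## 6 Conclusions

In high dimensions, step blue noise through degree $2k+1$ becomes realizable, to any fixed accuracy, at $N\asymp d^k$. Between consecutive thresholds it is asymptotically optimal for every nonincreasing loss spectrum covered by Theorem 3. For exact integration we have reduced the exponent to $k+\lfloor k/2\rfloor$, but we have not closed the gap to the lower bound $k$. We also leave open the optimal constant when $N/d^k$ stays bounded. The constants in our constructions have not been optimized.

# Appendix

## A Description of the Binary Codes

Let $q$ be a power of two, and let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. For $x\in\mathbb F_q^*$, put
$$v_r(x)=(x,x^3,\dots,x^{2r-1})\in\mathbb F_q^r .$$
We use three classical facts.

**(A1)** *If $A\subset\mathbb F_q^*$ and $1\le|A|\le2r$, then $\sum_{x\in A}v_r(x)\ne0$.*

Otherwise, squaring shows that all power sums of $A$ of orders $1,\dots,2r$ vanish. This contradicts the invertibility of a Vandermonde matrix.

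**(A2)** (Weil; Carlitz–Uchiyama [14].) *If $p\in\mathbb F_q[x]$ has odd degree $e$, then*
$$\Big|\sum_{x\in\mathbb F_q}(-1)^{\operatorname{Tr}p(x)}\Big|\le(e-1)\sqrt q .$$

For a nontrivial additive character $\chi$ of $\mathbb F_q^r$, we have $\chi(v_r(x))=(-1)^{\operatorname{Tr}p(x)}$ with $p$ of odd degree at most $2r-1$. So (A2) applies to these characters.

**(A3)** (See [15].) *For $r\ge0$ there is a multiset of at most $C_rn^r$ points of $\{\pm1\}^n$ on which any $2r+1$ or fewer coordinates are independent uniform signs.*

Choose $n<q\le2n$ and distinct $x_1,\dots,x_n\in\mathbb F_q^*$. Put $g_i=(1,v_r(x_i))\in\mathbb F_2\times\mathbb F_q^r$. A set of the $g_i$ with sum zero has even size, so by (A1) it is empty or has at least $2r+2$ elements. Take the points $(\chi(g_i))_{i\le n}$, as $\chi$ runs over all characters.

## B Proof of Theorem 1(a) and (b)

We first realize the step spectrum on the discrete cube. Write a function on $\{\pm1\}^n$ in its Walsh expansion $F(c)=\sum_T\widehat F(T)c_T$, where $c_T=\prod_{i\in T}c_i$.

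**Lemma 1.** *For every $\delta>0$ and $n\ge1$, there is a sampler on $\{\pm1\}^n$ with $M\le C(k,\delta)n^k$ points, each uniformly distributed, such that*
$$M\operatorname{gen}(F)=\sum_{T\ne\emptyset}\Gamma_{|T|}\widehat F(T)^2\qquad\text{for all }F.$$
*Here $\Gamma_w=0$ for $1\le w\le t$, and $|\Gamma_w-1|\le\delta$ for $t<w\le n$.*

*Proof.* Let $E$ be a finite vector space over $\mathbb F_2$, and let $g_1,\dots,g_n$ be exchangeable random elements of $E$. Let $\xi\in\{\pm1\}^n$ be uniform and independent of them. Take the $M=|E|$ points $(\xi_i\chi(g_i))_{i\le n}$, indexed by the characters $\chi$ of $E$.

The average of $c_T$ over these points is $\xi_T\mathbf 1\{\sum_{i\in T}g_i=0\}$. The variables $\xi_T$ are orthonormal, so the stated formula holds with
$$\Gamma_w=|E|\;\mathbb P(g_1+\dots+g_w=0)=\sum_\chi\mathbb E\prod_{i\le w}\chi(g_i).$$
We take $E=E'\times E''$ and $g_i=(g_i',g_i'')$, with the two sequences independent. Then $\Gamma_w=\Gamma_w'\Gamma_w''$.

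*The first factor.* Let $q\le C(k,\delta)n$ be a power of two that is large in terms of $k$ and $\delta$ and satisfies $Q:=q-1\ge4n$. Put $E'=\mathbb F_q^k$ and $g_i'=v_k(x_i)$, where $x_1,\dots,x_n$ are drawn from $\mathbb F_q^*$ without replacement. By (A1), $\Gamma'_w=0$ for $1\le w\le2k$.

Fix a nontrivial character $\chi$, and let $a_w=\mathbb E\prod_{i\le w}\chi(g_i')$. Then $a_0=1$, and (A2) gives $|a_1|\le C_kq^{-1/2}\le1/2$. Multiply the product defining $a_w$ by the constant $\sum_{x\ne0}\chi(v_k(x))=Qa_1$, and separate the terms with $x\in\{x_1,\dots,x_w\}$. This gives
$$Qa_1a_w=w\,a_{w-1}+(Q-w)\,a_{w+1}\qquad(1\le w<n).$$
Since $w\le Q/4$,
$$|a_{w+1}|\le\frac43\Big(|a_1||a_w|+\frac wQ|a_{w-1}|\Big)\le\max(|a_w|,|a_{w-1}|).$$
The first inequality gives $|a_w|\le C_kq^{-w/2}$ for $w\le\min(n,2k+3)$, by induction. The second then gives $|a_w|\le C_kq^{-k-1}$ for all $2k+2\le w\le n$. Summing over the fewer than $q^k$ nontrivial characters, we obtain
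$$|\Gamma_w'-1|\le C_k/q\qquad(t<w\le n).$$

*The second factor.* It remains to remove the degree $w=t$ without disturbing higher degrees. We use Alon's construction of pseudorandom graphs with no short odd cycles [16, 17]. Let $q_0$ be a large power of two depending only on $k$ and $\delta$. Put $E''=\mathbb F_{q_0}^t$ and
$$A_b=\{x\in\mathbb F_{q_0}^*:\operatorname{Tr}(x^{2t+1})=b\},\qquad b=0,1 .$$
Let $g_i''=v_t(y_i)+v_t(z_i)$, where all $y_i\in A_0$ and $z_i\in A_1$ are independent and uniform.

In the sum $g_1''+\dots+g_t''$, cancel equal terms in pairs. At most $2t$ distinct terms remain. At least one remains, because $t$ is odd and $A_0\cap A_1=\emptyset$. Hence $\Gamma_t''=0$ by (A1).

On $\mathbb F_{q_0}^*$, the indicator of $A_b$ is $\frac12\big(1+(-1)^{b+\operatorname{Tr}(x^{2t+1})}\big)$. Therefore (A2) gives
$$|A_b|=\frac{q_0}2+O_k(\sqrt{q_0}),\qquad \sum_{x\in A_b}\chi(v_t(x))=O_k(\sqrt{q_0})$$
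for every nontrivial $\chi$. It follows that $|\mathbb E\chi(g_i'')|\le C_k/q_0\le1$. For $w>t$ we conclude that
$$|\Gamma''_w-1|\le q_0^t\,(C_k/q_0)^{t+1}=O_k(1/q_0).$$
Taking $q$ and $q_0$ large proves the lemma, with $M=q^kq_0^t$. ∎

**Coupling Bits to Gaussians**: Let $m\ge t$, let $c\in\{\pm1\}^m$ be uniform, and put $y=m^{-1/2}\sum_ic_i$. Couple $y$ with a standard Gaussian $x$ by the quantile coupling, and make $c$ and $x$ conditionally independent given $y$. By the central limit theorem, $y-x\to0$ in probability as $m\to\infty$.

The functions $K_j=\binom mj^{-1/2}\sum_{|T|=j}c_T$ are orthonormal. They satisfy
$$yK_j=\sqrt{(j+1)\Big(1-\frac jm\Big)}\,K_{j+1}+\sqrt{j\Big(1-\frac{j-1}m\Big)}\,K_{j-1}.$$
As $m\to\infty$, this becomes the recurrence of the orthonormal Hermite polynomials $H_j$. Thus $K_j$ is a polynomial in $y$ whose coefficients converge to those of $H_j$. Each moment of $y$ is bounded uniformly in $m$, so
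$$\tau_m:=\max_{j\le t}\|K_j(c)-H_j(x)\|_2\longrightarrow0 .$$

Take $d$ independent copies of this coupling. From now on, $c\in\{\pm1\}^{md}$ and $x\in\mathbb R^d$. For a multi-index $\alpha$, let $K_\alpha(c)$ and $H_\alpha(x)$ be the corresponding products over the $d$ copies. In the $L^2$ space of the pair $(c,x)$, let $\Pi_K$ and $\Pi_H$ be the orthogonal projections onto the spans of $\{K_\alpha:|\alpha|\le t\}$ and $\{H_\alpha:|\alpha|\le t\}$.

**Lemma 2.** *For every $d$, we have $\|\Pi_K-\Pi_H\|\le2^{1+t/2}\,t\,\tau_m$.*

*Proof.* Replacing one factor at a time gives $\|K_\alpha-H_\alpha\|\le t\tau_m$.

If $\alpha$ and $\beta$ have different supports, then $K_\alpha-H_\alpha$ and $K_\beta-H_\beta$ are orthogonal. To see this, integrate over a copy whose index lies in only one of the two supports. Each support carries at most $2^t$ multi-indices with $|\alpha|\le t$. By Cauchy–Schwarz within each support,
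$$\Big\|\sum_{|\alpha|\le t}u_\alpha(K_\alpha-H_\alpha)\Big\|^2\le2^tt^2\tau_m^2\sum_\alpha u_\alpha^2 .$$
Both families are orthonormal. Hence $\|(I-\Pi_K)\Pi_H\|$ and $\|(I-\Pi_H)\Pi_K\|$ are at most $2^{t/2}t\tau_m$. The lemma follows from $\Pi_K-\Pi_H=\Pi_K(I-\Pi_H)-(I-\Pi_K)\Pi_H$. ∎

**Proof of (a)**: Put $\delta=\varepsilon/4$, and fix $m=m(k,\delta)$ so that $\|\Pi_K-\Pi_H\|\le\delta$. Draw $c^{(1)},\dots,c^{(M)}$ from Lemma 1 with $n=md$. Given these, draw $x_1,\dots,x_M$ independently, with $x_a$ following the conditional law of $x$ given $c=c^{(a)}$. Each $x_a$ has law $\gamma_d$, and $M\le Cd^k$.

We may assume that $l$ has mean zero. Let $F(c)=\mathbb E[l(x)\mid c]$. The law of total variance gives
$$M\operatorname{gen}(l)=\|l\|^2-\|F\|^2+\sum_{T\neq\emptyset}\Gamma_{|T|}\widehat F(T)^2 .$$
The function $F$ is symmetric within each block of $m$ bits. Its Walsh part of degree at most $t$ is therefore $\Pi_KF$. This equals $\Pi_Kl$, because the $K_\alpha$ are functions of $c$. Lemma 1 now yields
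$$\Big|M\operatorname{gen}(l)-\big(\|l\|^2-\|\Pi_Kl\|^2\big)\Big|\le\delta\|l\|^2 .$$
We also have $\big|\|\Pi_Kl\|^2-\|\Pi_Hl\|^2\big|\le\delta\|l\|^2$ and $\|l\|^2-\|\Pi_Hl\|^2=\|l^{>t}\|^2$. This proves (a) for $N=M$, with error $2\delta\|l\|^2$.

For any $N\ge M/\delta$, take $\lfloor N/M\rfloor$ independent copies of this sampler and fill the remaining places with independent Gaussian points. The variances of the unnormalized sums add. The error is therefore at most $(2\delta+M/N)\|l\|^2\le\varepsilon\|l\|^2$. ∎

**Proof of (b)**: Take the sampler from (a) with tolerance $\varepsilon/2$. Normalize its points and apply an independent uniformly random orthogonal transformation.

Let $Y$ be a spherical harmonic of degree $j\ge1$ and norm one, and put $l(x)=Y(x/|x|)$. Integration over spheres shows that $l$ is orthogonal in $L^2(\gamma_d)$ to all polynomials of degree less than $j$. So $\|l^{>t}\|=1$ when $j>t$.

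Next, consider the homogeneous harmonic polynomial
$$\widetilde Y(x)=\frac{|x|^j\,Y(x/|x|)}{(\mathbb E|x|^{2j})^{1/2}} .$$
Under $\gamma_d$, radius and direction are independent. For fixed $j$ this gives
$$\|l-\widetilde Y\|^2=2-\frac{2\,\mathbb E|x|^j}{(\mathbb E|x|^{2j})^{1/2}}\longrightarrow0\qquad(d\to\infty), \tag{2}$$
uniformly in $Y$. Hence $\|l^{>t}\|^2\le\varepsilon/2$ for $1\le j\le t$ and large $d$.

By (1), $P_S(j)=N\operatorname{gen}_S(Y)$. Applying (a) to each rotated copy of $Y$ proves (b). ∎

## C Proof of Theorem 1(c)

**Lemma 3.** *Let $p\ge2$ be even. For all $j\ge p$ and $s\in[-1,1]$,*
$$|G_j(s)|\le C_p\,(s^p+d^{-p/2}). \tag{3}$$
*Moreover, let $f(s)=\sum_{j\ge p}b_js^j$ with $\sum_j|b_j|<\infty$. For every $\delta>0$ and all $s\in[-1,1]$,*
$$\Big|\sum_{j\ge p}b_jG_j(s)-f(s)\Big|\le\delta s^p+C(p,f,\delta)\,d^{-p/2}. \tag{4}$$

*Proof.* Laplace's integral formula [18] states that
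$$G_j(s)=\mathbb E\,\zeta^j,\qquad \zeta=s+i\sqrt{1-s^2}\,Z,$$
where $Z$ is one coordinate of a uniform point on $\mathbb S^{d-2}$. We have $|\zeta|\le1$, $|\zeta-s|\le|Z|$ and $\mathbb EZ^p\le C_pd^{-p/2}$. Thus $|G_j(s)|\le\mathbb E(|s|+|Z|)^p$, which gives (3).

For (4), write $f(z)=z^p\varphi(z)$, where $\varphi$ is continuous on the closed unit disc. By uniform continuity, there is $\rho>0$ such that $|Z|\le\rho|s|$ implies $|f(\zeta)-f(s)|\le\delta s^p$. If instead $|Z|>\rho|s|$, then both $|s|$ and $|\zeta|$ are at most $(1+1/\rho)|Z|$, so $|f(\zeta)-f(s)|\le CZ^p$. Taking expectations proves (4). ∎

Apply (4) with $p=2k$, $f(s)=s^{2k}$ and $\delta=1$. It gives $G_{2k}\ge-C_kd^{-k}$ on $[-1,1]$. The diagonal terms contribute $1$ to $P_S(2k)$, and the other terms contribute at least $-C_k(N-1)d^{-k}$. This proves (c). ∎

## D Proof of Theorem 2

A *sign sum* is a finite linear combination of independent uniform signs. A *switch* is a random variable that equals one of two sign sums, selected by an independent fair coin. Every sign sum is a switch.

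**Lemma 4.** *Some finite sum of independent switches has the same moments as a standard Gaussian through order $2k+1$.*

*Proof.* For $k=1$, take a single sign. Assume now that $k\ge2$.

For a bounded symmetric variable $W$, define the formal power series $\Lambda_W$ by
$$\Lambda_W(\theta^2)=\log\mathbb Ee^{\theta W},$$
and work modulo $z^{k+1}$. Let $\kappa(W)\in\mathbb R^{k-1}$ list the coefficients $\kappa_j(W)$ of $z^j$ for $2\le j\le k$. The map $\kappa$ is additive over independent sums. It suffices to find a nonzero sum of switches with $\kappa(W)=0$, and then normalize its variance.

*Step 1: sign sums fill an open set.* Write $\log\cosh\sqrt z=\sum_{j\geq1}\lambda_jz^j$. The product formula
$$\cosh\sqrt z=\prod_{n\ge1}\Big(1+\frac z{\pi^2(n-1/2)^2}\Big)$$
shows that $(-1)^{j-1}\lambda_j>0$. A sign sum with coefficients $\sqrt{r_1},\dots,\sqrt{r_k}$ has
$$\Lambda(z)=\sum_{j=1}^k\lambda_j\,(r_1^j+\dots+r_k^j)\,z^j .$$
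At distinct positive $r_i$, the Jacobian of this map is a nonzero multiple of a Vandermonde determinant. So the series of sign sums fill a nonempty open subset of $\operatorname{span}(z,\dots,z^k)$.

*Step 2: each $\kappa_j$ takes both signs on switches.* A switch between sign sums with series $A$ and $B$ has series
$$\log\frac{e^A+e^B}2=\frac{A+B}2+\log\cosh\frac{A-B}2 .$$
Given $u\in\operatorname{span}(z,\dots,z^k)$, Step 1 provides sign sums with $A-B=2\delta u$ for some $\delta>0$. Replace each by a sum of $n$ independent copies. The resulting switch has series
$$\frac n2(A+B)+\frac{n^2\delta^2}2\,u^2+(\text{a multiple of }u^4).$$

- If $j=2i$, take $u=z^i$. Then $\kappa_j=n^2\delta^2/2+O(n)$, which is positive for large $n$. A single sign has $\kappa_j=\lambda_j<0$.
- If $j=2i+1$ with $i\ge1$, take $u=z^i-z^{i+1}$. Then $\kappa_j=-n^2\delta^2+O(n)$, which is negative for large $n$. A single sign has $\kappa_j=\lambda_j>0$.

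In both cases $u^4$ begins in degree $4i>j$, so it does not contribute.

*Step 3: the vectors $\kappa(W)$ of switches generate $\mathbb R^{k-1}$ as a convex cone.* Otherwise there is a nonzero $\mu$ with $\sum_j\mu_j\kappa_j(W)\ge0$ for every switch $W$. Let $J$ be the largest index with $\mu_J\ne0$. Replacing $W$ by $\sqrt r\,W$ multiplies $\kappa_j$ by $r^j$. Letting $r\to\infty$ gives $\mu_J\kappa_J(W)\ge0$ for every switch, which contradicts Step 2.

*Step 4: exact cancellation.* By Step 1, there is an open ball $B(v,\rho)\subset\mathbb R^{k-1}\setminus\{0\}$ all of whose points are vectors $\kappa(W)$ of sign sums. By Step 3, we can write $-v=\sum_i\beta_i\kappa(W_i)$ with finitely many switches $W_i$ and $\beta_i\ge0$. For large $n$, the vector
$$-\frac1n\sum_i\lfloor n\beta_i\rfloor\,\kappa(W_i)$$
lies in $B(v,\rho)$. It therefore equals $\kappa(W_0)$ for some nonzero sign sum $W_0$. The sum of $n$ copies of $W_0$ and $\lfloor n\beta_i\rfloor$ copies of each $W_i$, all independent, is nonzero and has $\kappa=0$. ∎

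**The Gaussian Design**: After padding with zero coefficients, the variable in Lemma 4 has the form $\sum_{h,r=1}^m a_{hr}(\omega_h)\,\xi_{hr}$. Here the $\omega_h$ and $\xi_{hr}$ are independent uniform signs. The integer $m$ and the functions $a_{hr}:\{\pm1\}\to\mathbb R$ depend only on $k$. Define $x(\omega,\xi)\in\mathbb R^d$ by
$$x(\omega,\xi)_i=\sum_{h,r=1}^m a_{hr}(\omega_{ih})\,\xi_{ihr},\qquad \omega\in\{\pm1\}^{dm},\quad\xi\in\{\pm1\}^{dm^2}.$$
Let $p$ be a monomial of degree at most $2k+1$. If all bits are independent and uniform, Lemma 4 gives $\mathbb E\,p(x(\omega,\xi))=\int p\,d\gamma_d$. We now thin the two families of bits in turn.

For fixed $\omega$, the function $p(x(\omega,\xi))$ is a polynomial of degree at most $2k+1$ in $\xi$. Its average is unchanged if $\xi$ ranges over a $(2k+1)$-wise independent multiset $\Xi$. By (A3), we can take $|\Xi|\le C_kd^k$.

Expand $p(x(\omega,\xi))$ into products of terms $a_{hr}(\omega_{ih})\xi_{ihr}$. A product survives the average over $\xi$ only if every sign $\xi_{ihr}$ in it occurs an even number of times. It then contains at most $k$ distinct signs, so its coefficient depends on at most $k$ of the bits $\omega_{ih}$. The remaining average is therefore unchanged if $\omega$ ranges over a $k$-wise independent multiset $\Omega$. By (A3), we can take $|\Omega|\le C_kd^{\lfloor k/2\rfloor}$.

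The points $x(\omega,\xi)$ with $(\omega,\xi)\in\Omega\times\Xi$ form the required design.

**The Consequences**: For every $w\in\mathbb R^d$,
$$\frac1N\sum_a\langle x_a,w\rangle^{2k}=(2k-1)!!\,|w|^{2k}.$$
So a multiple of the map $w\mapsto(\langle x_a,w\rangle)_a$ is an isometry from $\ell_2^d$ into $\ell_{2k}^N$.

For the sphere, discard any $x_a=0$. Give the nodes $\pm x_a/|x_a|$ weights proportional to $|x_a|^{2k}$, with total weight one. By polar integration, this formula is exact for homogeneous polynomials of degree $2k$. Their restrictions to the sphere include all even polynomials of degree at most $2k$. Odd polynomials are integrated exactly by symmetry. ∎

## E Proof of Theorem 3

**Lower Bound**: Put $p=2k+2$ and fix $0<\delta<b_p/2$. By (3), (4) and the $\ell^1$ convergence of the spectra, for all large $d$ we have
$$\sum_{j\ge p}P_{l_d}(j)\,G_j(s)\ge f(s)-2\delta s^p-Cd^{-k-1}\qquad(-1\le s\le1).$$

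Take any $N$ unit vectors and write $s_{ab}=\langle x_a,x_b\rangle$. For every $j$,
$$\sum_{a,b}s_{ab}^j=\Big\|\sum_ax_a^{\otimes j}\Big\|^2\ge0 .$$
Hence $b_p\sum_{a,b}s_{ab}^p\le\sum_{a,b}f(s_{ab})$. The vectors span a space of dimension at most $N$, so $N^{-1}\sum_{a,b}f(s_{ab})\ge e(f)$.

Discarding the nonnegative terms with $j<p$ in (1), we obtain for every isotropic sampler
$$N\operatorname{gen}_S(l_d)\ge\Big(1-\frac{2\delta}{b_p}\Big)e(f)-\frac{CN}{d^{k+1}} .$$
Let $d\to\infty$, and then let $\delta\to0$.

**Upper Bound**: Fix unit vectors $u_1,\dots,u_n\in\mathbb R^n$, and put $L=\lfloor N/n\rfloor$. Since $L/(nd)^k\to\infty$, Theorem 1(a) in dimension $nd$ provides an $L$-point sampler with tolerance $\varepsilon_d\to0$. Regard its points as $d\times n$ matrices $g$. Replace each matrix by the $n$ points $gu_a/|gu_a|$. Add $N-nL<n$ independent uniform points, and apply a uniformly random orthogonal transformation. Call the resulting sampler $S$.

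For a spherical harmonic $Y$ of degree $j\ge1$ and norm one, put
$$\Psi_Y(g)=\sum_{a=1}^nY\big(gu_a/|gu_a|\big).$$
This function has Gaussian mean zero and norm at most $n$. The quantity $\|\Psi_Y^{>t}\|$ is unchanged when $Y$ is rotated. Theorem 1(a) therefore gives
$$P_S(j)=\frac LN\Big(\|\Psi_Y^{>t}\|^2+O(\varepsilon_dn^2)\Big)+\frac{N-nL}N . \tag{5}$$
In particular, $P_S(j)$ is bounded uniformly in $j$ and $d$.

Now fix $j$. By (2), $\Psi_Y$ is within $o(1)$ in $L^2$ of $\sum_a\widetilde Y(gu_a)$. This sum is a homogeneous harmonic polynomial of degree $j$ in $g$. Such polynomials are eigenfunctions of the Ornstein–Uhlenbeck operator and lie in the Hermite space of degree $j$. The vectors $gu_a$ and $gu_b$ are standard Gaussian with correlation $\langle u_a,u_b\rangle$, so Mehler's formula gives
$$\mathbb E\,\widetilde Y(gu_a)\widetilde Y(gu_b)=\langle u_a,u_b\rangle^j .$$
It follows from (5) that
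$$P_S(j)\longrightarrow\mathbf 1\{j>t\}\,\frac1n\sum_{a,b}\langle u_a,u_b\rangle^j .$$
By (1), the uniform bound on $P_S$, and the $\ell^1$ convergence of the loss spectra,
$$N\operatorname{gen}_S(l_d)\longrightarrow\frac1n\sum_{a,b}f(\langle u_a,u_b\rangle).$$
Taking the infimum over $n$ and $u_1,\dots,u_n$ proves the upper bound.

Finally, if $(b_j)$ is nonincreasing, then $f(s)=\sum_{i\ge k+1}s^{2i}(b_{2i}+b_{2i+1}s)\ge0$ on $[-1,1]$. Whenever $f\ge0$, the infimum is attained at $n=1$. In that case the sampler above is the one in Theorem 1(b). ∎

## F Proof of Corollary 1

Write $1-\sqrt{1-s}=\sum_{j\ge1}b_js^j$. The coefficients $b_j=\big|\binom{1/2}j\big|$ are positive and decreasing, and they sum to one. Their tail is
$$\sum_{j>t}b_j=\sum_{j=0}^t(-1)^j\binom{1/2}j=\binom{2t}t4^{-t}=\theta_k .$$

The kernel $\langle x,y\rangle^j$ is positive definite and equals one on the diagonal. Hence $s^j$ is a convex combination of $G_0,\dots,G_j$. The weight of $G_j$ tends to one as $d\to\infty$, since Laplace's formula shows that the leading coefficient of $G_j$ tends to one. Consequently,
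$$1-\sqrt{1-s}=\sum_{j\ge0}b_j^{(d)}G_j(s),$$
where $b_j^{(d)}\ge0$, $b_0^{(d)}\to0$, and $(b_j^{(d)})_{j\ge1}\to(b_j)_{j\ge1}$ in $\ell^1$.

On the sphere, $|x-y|=\sqrt2\sqrt{1-\langle x,y\rangle}$. So $I_d=\sqrt2\,(1-b_0^{(d)})\to\sqrt2$, and every configuration $X$ satisfies
$$I_dN^2-\sum_{a,b}|x_a-x_b|=\sqrt2\,N\sum_{j\ge1}b_j^{(d)}P_X(j).$$
The spectrum of a sampler is an average of spectra of fixed configurations, and every fixed configuration can be made isotropic. Minimizing the last sum over configurations is therefore the same as minimizing it over isotropic samplers. Theorem 3, applied to any losses with spectra $(b_j^{(d)})_{j\ge1}$, shows that this minimum tends to $\theta_k$. This proves the formula for the sum of distances.

Stolarsky's invariance principle [19] states that
$$D(X)^2=c_d\Big(I_d-\frac1{N^2}\sum_{a,b}|x_a-x_b|\Big),$$
with $c_d>0$ depending only on $d$. For independent uniform points, the right side has expectation $c_dI_d/N$. Dividing by this quantity proves the formula for the discrepancy. ∎
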